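# On the Worst-Case Complexity of the Anjos–Burer Regularization for Free Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Burer gave an adaptive rule for regularizing free variables in an infeasible path-following algorithm, and left open whether the algorithm is polynomial. We show that it is not. Fix its centrality and centering parameters. We construct linear programs with $n$ nonnegative variables, two free variables and $O(n)$-bit coefficients on which it needs $\Omega(2^{n/4}/n^2)$ iterations, from the all-ones starting point, to come within $1/100$ of the optimal value. This holds for every admissible infeasibility parameter and every initial regularization. Without regularization, and with the smallest admissible infeasibility parameter, $O(n\log(1/\varepsilon))$ iterations suffice on these problems, whether the free variables are kept, split, or placed in a quadratic cone. We also find the exact worst-case dependence on the tolerance $\varepsilon$. In the setting analyzed by Anjos and Burer, with bounded dimension, initial gap and initial objective error, the algorithm takes $O(1/\varepsilon)$ iterations, and a family of semidefinite programs of order six attains this bound.

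**Keywords:** Free variables, regularization, infeasible path-following algorithm, iteration complexity, lower bounds.

## 1 Introduction

Consider a conic linear optimization problem with free variables $z$,

$$\min\{\,p(x,z):=\langle c,x\rangle+g^Tz \;:\; Ax+Ez=b,\ x\in K\,\},\tag{1}$$

and its dual

$$\max\{\,b^Ty \;:\; A^*y+s=c,\ E^Ty=g,\ s\in K\,\}.\tag{2}$$

The free variables make the reduced Newton system of an interior-point method indefinite. One may solve this system as it stands, split $z$ into nonnegative parts, or put $z$ in a quadratic cone. A fourth possibility, due to Mészáros (1998), is to add a term $-\delta\Delta z$ to the linearization of $E^Ty=g$, after which a Cholesky factorization applies.

Anjos and Burer (2008) proposed a simple rule for choosing $\delta$. Their algorithm keeps $\|g-E^Ty\|$ below $\beta\mu$, where $\mu$ is the scaled duality gap. It tries to take $\delta$ as large as possible while keeping the error $\delta\|\Delta z\|$ below a fixed fraction of $\beta\mu$. They proved that eventually either $\mu\le\varepsilon$ or the iterates exceed a prescribed norm. In their experiments the rule was about as accurate as the other three approaches, or more so. They report that they could not prove polynomial convergence.

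We show that no such proof exists, and we determine what can be proved instead. Throughout, the centrality parameter $\gamma$ and the centering parameter $\sigma$ are fixed. As in the analysis of Anjos and Burer, only the equation $E^Ty=g$ may be violated at the starting point.

- **The algorithm is not polynomial.** On a family of linear programs (LPs) of bit length $O(n^2)$, it needs $2^{\Omega(n)}$ iterations from the all-ones point to reach a constant objective error. No admissible $\beta$ and no initial $\delta$ avoids this (Theorem 5.1).
- **The regularization is responsible.** With the smallest admissible $\beta$, the other three approaches solve the same problems in $O(n\log(1/\varepsilon))$ iterations (Proposition 4.1).
- **The worst-case order in $\varepsilon$ is $1/\varepsilon$.** If (1) has an optimal solution, the number of iterations is $O((G_1+n\mu_1)/\varepsilon)$, where $G_1$ and $\mu_1$ are the initial objective error and gap. This holds for LP, and for semidefinite programming (SDP) with the Nesterov–Todd direction. The HKM direction costs a further factor $O(\sqrt n)$ (Theorem 3.1). A family of SDPs with $n=6$ matches the bound up to a constant (Corollary 5.2).
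- **The tolerance used in the implementation also fails.** A weaker exponential bound holds when the error is measured against the current infeasibility. Primal and dual step-sizes may differ, provided that the iterates stay centered and the gap decreases sufficiently (Theorem 6.1).

### 1.1 Some remarks

The errors in our examples are not chosen by an adversary. They are the ones that the rule itself produces. One free variable has a large initial residual, which forces $\beta$ to be large. The rule then raises $\delta$ until the other free variable stops moving, while $\mu$ continues to fall. By the time that variable is released, the iterate is close to a curved boundary and far from the optimum, and it can only take short steps.

The difficulty survives diagonal scaling of the free variables. One version of our examples has data of unit size and two nearly parallel free columns of equal length. It remains hard however these two columns are rescaled.

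These are worst-case results in exact arithmetic, and we have not optimized the constants. They do not cover Mehrotra's corrector, and they do not conflict with the experiments of Anjos and Burer.

### 1.2 Structure of this paper

Section 2 states the algorithm. Section 3 proves the upper bound and discusses earlier work. Section 4 constructs the examples, and Section 5 proves the lower bound. Section 6 treats the implemented tolerance, and Section 7 lists some open questions.

## 2 The Regularized Path-Following Framework

Let $K$ be the cone of positive semidefinite matrices of order $n$ with a given block-diagonal structure. LP is the case in which all blocks have order one. We write $\langle x,s\rangle=\operatorname{tr}(xs)$, let $e$ be the identity matrix, and set

$$\mu:=\langle x,s\rangle/n,\qquad r:=g-E^Ty,\qquad \|\xi\|_x:=\|x^{-1/2}\xi x^{-1/2}\|_F .$$

All iterates satisfy $Ax+Ez=b$ and $A^*y+s=c$. If $(x,z)$ and $(x',z')$ satisfy the first equation and $(y,s)$ satisfies the second, then

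$$p(x',z')-p(x,z)=\langle s,x'-x\rangle+r^T(z'-z).\tag{3}$$

For $\gamma\in(0,1)$ and $\beta>0$, the neighborhood $\mathcal N$ consists of the points with

$$x,s\succ0,\qquad \lambda_{\min}(xs)\ge\gamma\mu,\qquad \|r\|\le\beta\mu .$$

We call $\beta$ *admissible* if $\beta\ge\|r^1\|/\mu_1$. The search direction solves

$$\begin{aligned}
A\Delta x+E\Delta z&=0, & A^*\Delta y+\Delta s&=0,\\
E^T\Delta y-\delta\Delta z&=r, & H\Delta x+\Delta s&=\sigma\mu x^{-1}-s .
\end{aligned}\tag{4}$$

We allow two standard choices of the positive definite operator $H$; see Monteiro and Zhang (1998). The Nesterov–Todd (NT) direction has $H\xi=W^{-1}\xi W^{-1}$, where $W\succ0$ and $WsW=x$. The HKM direction has $H^{-1}\xi=(x\xi s^{-1}+s^{-1}\xi x)/2$. For LP they coincide, and we count this case as NT.

If $\lambda_{\min}(xs)\ge\gamma\mu$, both choices satisfy

$$Hx=s,\qquad Hs^{-1}=x^{-1},\qquad \langle\xi,H\xi\rangle\ge\gamma\mu\|\xi\|_x^2 .\tag{5}$$

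The inequality follows from $x\succeq\sqrt{\gamma\mu}\,W$ for NT and from $x\succeq\gamma\mu s^{-1}$ for HKM.

Given a tolerance $\tau_k$, a direction is accepted if

$$\delta_k\|\Delta z^k\|\le\tau_k .\tag{6}$$

The following is Algorithm 2 of Anjos and Burer.

> **Algorithm AB.** Choose $\sigma\in(0,0.99)$, $\varepsilon>0$, $\delta_1>0$ and a starting point in $\mathcal N$. For $k=1,2,\dots$, as long as $\mu_k>\varepsilon$, put $\tau_k:=\beta\sigma\mu_k/2$ and do the following.
>
> 1. If $k>1$, set $\delta_k:=\tau_k/\|\Delta z^{k-1}\|$.
> 2. Solve (4). While (6) fails, set $\delta_k:=\tau_k/(2\|\Delta z^k\|)$ and solve again.
> 3. Take the largest step $\alpha_k\le1$ such that, for all $\alpha\in[0,\alpha_k]$, the point reached with step $\alpha$ lies in $\mathcal N$ and has gap at most $(1-0.01\alpha)\mu_k$.

Step 1 is undefined if $\Delta z^{k-1}=0$, and we then use the latest accepted nonzero $\Delta z$. The original algorithm also stops when the norm of $(x,s)$ reaches a threshold $\omega$. We omit this test, since it can only cut the sequence of iterates short.

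We record some consequences of (4) and (5), valid for all $\delta\ge0$ and $\sigma\in[0,1]$. Let $Q:=\langle\Delta x,H\Delta x\rangle$ and $\Delta p:=\langle c,\Delta x\rangle+g^T\Delta z$. Then

$$\langle s,\Delta x\rangle+\langle x,\Delta s\rangle=-(1-\sigma)n\mu,\tag{7}$$

$$\langle x^{-1},\Delta x\rangle+\langle s^{-1},\Delta s\rangle\le n/\gamma,\tag{8}$$

$$Q+\delta\|\Delta z\|^2+\Delta p=\sigma\mu\langle x^{-1},\Delta x\rangle\le\mu\sqrt n\,\|\Delta x\|_x .\tag{9}$$

These follow by pairing the last equation of (4) with $x$, $s^{-1}$ and $\Delta x$, respectively. For (9), use also $\langle\Delta x,\Delta s\rangle=r^T\Delta z+\delta\|\Delta z\|^2$ and $\Delta p=\langle s,\Delta x\rangle+r^T\Delta z$.

Finally, the inequalities $\mu_{i+1}\le(1-0.01\alpha_i)\mu_i$ give, for $j\le k$,

$$\sum_{i=j}^{k-1}\alpha_i\le100\ln\frac{\mu_j}{\mu_k},\qquad \sum_i\alpha_i\mu_i\le100\mu_1 .\tag{10}$$

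## 3 An Upper Bound on the Number of Iterations

Suppose that (1) has an optimal solution. Let $p^*$ be the optimal value and $Z^*$ the set of optimal $z$. Define

$$G_k:=p(x^k,z^k)-p^*,\qquad \bar G:=G_1+50n\mu_1/\gamma,$$

$$D:=\sup\{\operatorname{dist}(z,Z^*) : (x,z)\text{ is feasible and } p(x,z)\le p^*+\bar G\}.$$

Put $\chi:=1$ for NT and $\chi:=\sqrt{n/\gamma}$ for HKM.

**Theorem 3.1.** *Suppose that (1) has an optimal solution, and let $\varepsilon<\mu_1$. Consider Algorithm AB, or any variant that replaces Steps 1–2 by a solution of (4) and (6) with $\delta_k\ge0$. Then $G_k\le\bar G$ for all $k$, and $\Lambda:=\sup_kG_k/\mu_k\le n+\beta D$. The number of iterations is at most*

$$C\chi\min\Big\{\frac{G_1+n\mu_1}{\varepsilon},\ (n+\Lambda)\Big(1+\ln\frac{\mu_1}{\varepsilon}\Big)\Big\},$$

*where $C$ depends only on $\gamma$ and $\sigma$. If (1–2) are interior feasible and $E$ has full column rank, then $D$ is finite and $(x^k,z^k,s^k)$ is bounded independently of $\varepsilon$.*

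The last statement removes the second alternative from the convergence theorem of Anjos and Burer. Under their assumptions, a sufficiently large $\omega$ is never reached.

The proof rests on the fact that a short step must produce a large decrease in the primal objective. We state this as a lemma and prove it in Section 3.1.

**Lemma 3.2.** *Let $c_0:=\min\{\sigma(1-\gamma)/2,\ 0.99-\sigma\}$. In the setting of Theorem 3.1,*

$$G_{k+1}\le G_k-\frac{\alpha_kQ_k}{2}+\frac{\alpha_kn\mu_k}{2\gamma}
\qquad\text{and}\qquad
\alpha_k\ge\frac{c_0\mu_k}{2\chi(Q_k+n\mu_k/\gamma)} .$$

*Proof of Theorem 3.1.* The first inequality of the lemma and (10) give $G_k\le\bar G$. Taking $(x',z')$ optimal in (3) gives

$$G_k\le n\mu_k+\|r^k\|\operatorname{dist}(z^k,Z^*)\le(n+\beta D)\mu_k .\tag{11}$$

Combining the two inequalities of the lemma, we obtain

$$1\le\frac{4\chi}{c_0}\Big(\frac{G_k-G_{k+1}}{\mu_k}+\frac{n\alpha_k}{\gamma}\Big).\tag{12}$$

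Suppose that $\mu_N>\varepsilon$. Since $G_{N+1}\ge0$, summation by parts yields

$$\sum_{k=1}^N\frac{G_k-G_{k+1}}{\mu_k}\le\frac{G_1}{\mu_1}+\sum_{k=2}^NG_k\Big(\frac1{\mu_k}-\frac1{\mu_{k-1}}\Big).$$

The right side is at most $\bar G/\varepsilon$. It is also at most $\Lambda(1+\ln(\mu_1/\varepsilon))$, because $1-\mu_k/\mu_{k-1}\le\ln(\mu_{k-1}/\mu_k)$. By (10),

$$\sum_{k=1}^N\alpha_k\le1+100\ln(\mu_1/\varepsilon)\le100\mu_1/\varepsilon .$$

Summing (12) now proves both iteration bounds.

Under the final hypotheses, the level sets of (1) are compact. Hence $D<\infty$ and $(x^k,z^k)$ is bounded. Applying (3) with a feasible $x'\succ0$ bounds $\langle s^k,x'\rangle$, and therefore $s^k$. ∎

### 3.1 Proof of Lemma 3.2

We drop the index $k$. By (5) and (9),

$$Q+\Delta p\le\sqrt{n\mu Q/\gamma}\le Q/2+n\mu/(2\gamma),$$

which proves the first inequality.

Let $Q':=\langle\Delta s,H^{-1}\Delta s\rangle$ and $\xi:=\sigma\mu x^{-1}-s$. By (5),

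$$\langle\xi,H^{-1}\xi\rangle\le n\mu(\sigma^2/\gamma-2\sigma+1)\le n\mu/\gamma .$$

Thus $\sqrt{Q'}\le\sqrt Q+\sqrt{n\mu/\gamma}$, and

$$|\langle\Delta x,\Delta s\rangle|\le\chi\sqrt{QQ'}\le\Pi:=2\chi(Q+n\mu/\gamma).$$

Let $R:=W^{-1/2}$ for NT and $R:=s^{1/2}$ for HKM. In these two cases, $R\Delta x\Delta sR^{-1}$ equals

$$(R\Delta xR)(R^{-1}\Delta sR^{-1})
\quad\text{and}\quad
(s^{1/2}x^{1/2})(x^{-1/2}\Delta x\,x^{-1/2})(x^{1/2}\Delta s\,s^{-1/2}),$$

respectively. The factors in the first product have spectral norms at most $\sqrt Q$ and $\sqrt{Q'}$. Those in the second have spectral norms at most $\sqrt{n\mu}$, $\sqrt{Q/(\gamma\mu)}$ and $\sqrt{Q'}$. Hence $\|R\Delta x\Delta sR^{-1}\|_2\le\Pi$.

The matrix $RxsR^{-1}$ is symmetric. The last equation of (4) says that the symmetric part of $R(\Delta x\,s+x\,\Delta s)R^{-1}$ is $\sigma\mu e-RxsR^{-1}$. Use a subscript $\alpha$ for the point reached with step $\alpha\le c_0\mu/\Pi\le1$. The symmetric part of $Rx_\alpha s_\alpha R^{-1}$ has least eigenvalue at least

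$$(1-\alpha)\gamma\mu+\alpha\sigma\mu-\alpha^2\Pi>0 .$$

By continuity $x_\alpha,s_\alpha\succ0$, and the same lower bound holds for $\lambda_{\min}(x_\alpha s_\alpha)$.

By (7), $|\mu_\alpha-(1-\alpha+\alpha\sigma)\mu|\le\alpha^2\Pi$. Also $r_\alpha=(1-\alpha)r-\alpha\delta\Delta z$. Using (6), we get

$$\begin{aligned}
\lambda_{\min}(x_\alpha s_\alpha)-\gamma\mu_\alpha&\ge\alpha\big(\sigma(1-\gamma)\mu-2\alpha\Pi\big),\\
\beta\mu_\alpha-\|r_\alpha\|&\ge\alpha\beta\big(\sigma\mu/2-\alpha\Pi\big),\\
(1-0.01\alpha)\mu-\mu_\alpha&\ge\alpha\big((0.99-\sigma)\mu-\alpha\Pi\big).
\end{aligned}$$

All three right sides are nonnegative, so $\alpha_k\ge c_0\mu/\Pi$. ∎

### 3.2 Other Complexity Results

The step-size estimate above follows Kojima et al. (1993) and Anjos and Burer (2008), with the semidefinite details as in Monteiro and Zhang (1998). What we add is the amortization (12), which charges short steps to the objective. We know of no earlier iteration bound, upper or lower, for Algorithm AB.

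Exact infeasible methods are polynomial from suitable starting points (Zhang, 1994, 1998). So are inexact methods with suitably controlled errors (Mizuno and Jarre, 1999; Zhou and Toh, 2004).

Among regularized methods, Friedlander and Orban (2012) prove global convergence using a proximal-point interpretation. Cornelis and Vanroose (2021) prove finite termination when the regularization is sufficiently small. Cipolla and Gondzio (2022) obtain a data-dependent linear rate for an outer proximal iteration. Pougkakiotis and Gondzio (2021) prove polynomiality for SDP with the regularization tied to $\mu$. They assume bounds on the data, on a solution and on the singular values of the constraint matrix, and they control errors in a data-dependent seminorm. Our examples show that the Euclidean test (6) does not by itself give such a guarantee.

Allamigeon et al. (2018) prove an exponential lower bound for exact path-following methods. Their coefficients have exponentially many bits, so their result concerns strong polynomiality. Ours concerns polynomiality in the bit length.

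The next two sections borrow three ideas.

- The small linear description of a parabola is the sawtooth construction of Yarotsky (2017), used in optimization by Beach et al. (2022). It is akin to the construction of Ben-Tal and Nemirovski (2001). Bach et al. (2025) use a different lifted parabola to prove lower bounds for active-set methods.
- Bounding iteration counts by length in the barrier metric is in the spirit of Nesterov and Todd (2002).
- The use of $\ln\det(xs)$ to measure lost centrality comes from the Tanabe–Todd–Ye potential; see Todd and Ye (1990).

## 4 Two Families of Hard Instances

Let $h$ be a large even integer, and put $M:=2^h$ and $\eta:=2/M^2$. Let $T$ be a nonsingular $2\times2$ matrix whose rows $t_1^T,t_2^T$ have equal length. The main case is $T=I$. For $z\in\mathbb R^2$, write

$$v:=t_1^Tz,\qquad w:=t_2^Tz .$$

Both instances have the objective

$$p(x,z)=\operatorname{tr}x-(M-\sqrt M)v-w,$$

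and both contain four nonnegative variables subject to

$$x_1=1+Mv,\qquad x_2=1-\sqrt M\,v,\qquad x_3=1+w,\qquad x_4=1-w .\tag{13}$$

**The semidefinite instance** has one further block $X\succeq0$ of order two, with $X_{11}=1$ and $X_{12}=w$. Thus $n=6$. Put $q:=X_{22}$.

**The linear instance** has further nonnegative variables $a_j^+,a_j^-,\pi_j,\pi_j'$ for $j=1,\dots,h$. Thus $n=4h+4$. With the abbreviations $u_0:=w$ and $u_j:=(a_j^++a_j^-)/2-1$, its further equations are

$$a_j^+-a_j^-=4u_{j-1},\qquad \pi_j=\pi_j'=1-(1-4^{-j})u_j .$$

Hence $a_j^\pm=1+u_j\pm2u_{j-1}$, and the four variables with index $j$ sum to $4+2\cdot4^{-j}u_j$. Put $q:=\sum_{j=1}^h4^{-j}(1+2u_j)$. For $T=I$ the bit length is $O(n^2)$.

On the feasible set of either instance,

$$p=\text{const}+q-w,\qquad |v|\le M^{-1/2},\qquad |w|\le1 .$$

The variable $v$ affects only $x_1$ and $x_2$. Let $\psi(w)$ be the least feasible value of $q$ for a given $w$. This function is convex, and

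$$w^2-\eta\le\psi(w)\le w^2\qquad(|w|\le1).\tag{14}$$

Indeed, $\psi(w)=w^2$ for the semidefinite instance. For the linear instance, feasibility gives $2|u_{j-1}|\le1+u_j$ and $|u_j|\le4/3$. Therefore $1+2u_j\ge4u_{j-1}^2-u_j^2$, and telescoping gives $q\ge w^2-4^{-h}u_h^2\ge w^2-\eta$. The choice $u_j=2|u_{j-1}|-1\in[-1,1]$ is feasible and gives $q=w^2-4^{-h}u_h^2\le w^2$.

Comparing with $w=1/2$ in (14), we see that for large $M$ every feasible point satisfies

$$w\le3/8\quad\Longrightarrow\quad p-p^*\ge1/64-\eta\ge1/100 .\tag{15}$$

We always start from

$$(x^1,z^1,y^1,s^1)=(e,0,0,e).$$

This point satisfies $Ax+Ez=b$ and $A^*y+s=c$, and it is perfectly centered with $\mu_1=1$. Its residual is $r^1=g=-(M-\sqrt M)t_1-t_2$.

The instances meet the standing assumptions of Anjos and Burer. The equations are triangular in the cone variables, so $A$ has full row rank. By (13), $E$ has full column rank. The point $(e,0)$ is interior feasible for (1). For (2), give the equations (13) the multipliers $(0,1-\sqrt M,0,-1)$ and all other equations the multiplier zero. Then $r=0$, $(s_1,\dots,s_4)=(1,\sqrt M,1,2)$, and the rest of $s$ is the identity.

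The matrix $T$ accounts for the remark on scaling in Section 1.1. For

$$T=\frac1M\begin{pmatrix}1&1\\1&-1\end{pmatrix},$$

all data entries are $O(1)$ and $\beta=2$ is admissible. The columns of $E$ have equal length and meet at an angle $O(1/M)$. Rescaling the free variables multiplies $T$ on the right by a diagonal matrix, and the rows of the product still have equal length.

The instances are easy for the other three treatments of free variables.

**Proposition 4.1.** *Let $T=I$ and $\varepsilon\le1/2$. Keep the free variables, split them, or place them in a quadratic cone, represented as a semidefinite block of order two. In each case start from $x=s=e$, $y=0$, $z=0$, and use exact Newton directions, the smallest admissible $\beta$, and Step 3. On either instance the gap reaches $\varepsilon$ within $O(n\log(1/\varepsilon))$ iterations.*

*Proof.* The two reformulations append a cone variable, namely

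$$\hat x=\operatorname{Diag}(z^+,z^-)\qquad\text{or}\qquad \hat x=\begin{pmatrix}z_0+v&w\\w&z_0-v\end{pmatrix}.$$

In each case $z$ is a linear function of $\hat x$ that vanishes at $\hat x=e$. To put these in our setting, express $z$ through a free copy $\hat z$ of $\hat x$ and add the equation $\hat x=\hat z$. Choose its initial multiplier so that $\hat s=e$. The exact Newton steps are unchanged, and $r$ becomes the dual residual of the new block.

Take an optimal primal-dual pair of the original instance with $v^*=0$. Applying (3) with $(y^*,s^*)$ and with $(y^1,s^1)$ gives

$$\operatorname{tr}s^*=G_1=n-\operatorname{tr}x^*+w^* .$$

In the reformulations we may take $\hat s^*=0$ and $\operatorname{tr}\hat x^*\le2$. So in all three cases, with $n$ now the order of the problem being solved, $\Gamma:=\operatorname{tr}x^*+\operatorname{tr}s^*\le n+3$.

Since $\delta_k=0$, we have $r^k=\theta r^1$ for some $\theta\ge0$, and the choice of $\beta$ gives $\theta\le\mu_k$. If $\theta>1/2$, then $G_k\le\bar G\le2\bar G\mu_k$, where $\bar G=O(n)$.

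If $\theta\le1/2$, put $\bar x:=\theta e+(1-\theta)x^*$ and $\bar s:=\theta e+(1-\theta)s^*$. These belong to a point with residual $r^k$, so (3) gives $\langle x^k-\bar x,s^k-\bar s\rangle=0$. Therefore

$$\tfrac12G_k\le(1-\theta)\langle s^*,x^k\rangle\le\langle\bar s,x^k\rangle\le n\mu_k+\langle\bar x,\bar s\rangle\le(2n+\Gamma)\mu_k .$$

Thus $\Lambda=O(n)$, and Theorem 3.1 applies. For the linear instance with a quadratic cone we use the NT direction, so that $\chi=O(1)$ in every case. ∎

## 5 Slow Convergence with Regularization

**Theorem 5.1.** *Fix $\gamma\in(0,1)$ and $\sigma\in(0,0.99)$, and let $M$ be sufficiently large in terms of these two numbers. Apply Algorithm AB to either instance from $(e,0,0,e)$, with either direction, any $T$ as in Section 4, any admissible $\beta$, and any $\delta_1>0$. Then every iterate with*

$$k\le10^{-10}\gamma\sigma M/n^2$$

*has $G_k\ge1/100$. This remains true if Step 3 is replaced by any choice of a common step-size $\alpha_k\in(0,1]$ for which the new point lies in $\mathcal N$ and $\mu_{k+1}\le(1-0.01\alpha_k)\mu_k$.*

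For the linear instance $M=2^{n/4-1}$, so Algorithm AB is not polynomial. The semidefinite instance shows that Theorem 3.1 is sharp in $\varepsilon$.

**Corollary 5.2.** *Fix $\gamma$ and $\sigma$, and let $T=I$, $\beta=\|r^1\|$ and $\varepsilon=1/(400M)$. As $M\to\infty$, Algorithm AB takes $\Theta(1/\varepsilon)=\Theta(\beta D)$ iterations on the semidefinite instance. On the linear instance it takes between $\Omega(\varepsilon^{-1}/\log^2(1/\varepsilon))$ and $O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations.*

*Proof.* Here $M/2\le\beta\le M$ and $G_1\le n+1$. Also $3/8\le D\le2$, because $w^1=0$, every optimal $w$ lies in $(3/8,1]$, and the objective does not depend on $v$. By (11), $G_k\ge1/100$ implies $\mu_k\ge1/(300M)>\varepsilon$. Now apply Theorems 3.1 and 5.1. ∎

We derive Theorem 5.1 from two lemmas, stated in a form that also serves Section 6. A *run* is a sequence of iterates on either instance, starting at $(e,0,0,e)$, with the following properties.

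- The directions come from Steps 1–2, with any $\delta_1>0$, any tolerances $\tau_k>0$, and any centering parameters $\sigma_k\in[0,1]$.
- The primal and dual variables move with step-sizes $\alpha_k$ and $\alpha_k'$ in $(0,1]$.
- For all $k$, we have $x^k,s^k\succ0$, $\lambda_{\min}(x^ks^k)\ge\gamma\mu_k$ and $\mu_{k+1}\le(1-0.01\alpha_k)\mu_k$.

Relations (7)–(10) hold for every run. The first lemma says that $w$ stays away from the optimum while the tolerance is large.

**Lemma 5.3.** *Let $\|t_1\|=\|t_2\|=1$, let $M$ be sufficiently large in terms of $\gamma$, and let $\bar\mu\in[1/M,1)$. Suppose that a run satisfies*

$$\tau_k\ge\max\{192,\sqrt M\mu_k\}\qquad\text{whenever }\mu_k\ge\bar\mu .$$

*Let $J$ be the first index with $\mu_J<\bar\mu$, or $J=\infty$ if there is none. Then $|w^k|\le5/16$ for every iterate with $k\le J$.*

The second says that $w$ moves slowly once the gap is small.

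**Lemma 5.4.** *Let $\phi_k:=\min\{1,\alpha_k\|(x^k)^{-1/2}\Delta x^k(x^k)^{-1/2}\|_2\}$. Every run satisfies*

$$|w^{k+1}-w^k|\le3\phi_k\sqrt{n\mu_k}+5/M .\tag{16}$$

*If $\alpha_k=\alpha_k'$ for all $k$, then for every index $J$,*

$$\sum_{k\ge J}n\mu_k\phi_k^2\le600n^2\mu_J/\gamma .\tag{17}$$

*Proof of Theorem 5.1.* For $\lambda>0$, replacing $(T,\beta,\delta_1)$ by $(\lambda T,\lambda\beta,\lambda^2\delta_1)$ leaves $x^k$, $s^k$ and $w^k$ unchanged. We may therefore assume $\|t_1\|=\|t_2\|=1$.

Then $\beta\ge M/2$, so $\tau_k\ge\sigma M\mu_k/4$. For large $M$, Lemma 5.3 applies with $\bar\mu:=768/(\sigma M)$. Suppose that $w^N>3/8$. Then $N>J$ and $w^N-w^J>1/16$. By Lemma 5.4 and the Cauchy–Schwarz inequality,

$$\frac1{16}<3\sqrt{\frac{600\cdot768\,Nn^2}{\gamma\sigma M}}+\frac{5N}{M}.$$

One of the two terms exceeds $1/32$, and in either case $N>10^{-10}\gamma\sigma M/n^2$. The theorem follows from (15). ∎

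### 5.1 Proof of Lemma 5.3

Put $\kappa:=t_1^Tt_2$, $\rho:=\sqrt{1-\kappa^2}\in(0,1]$ and $\tilde w:=w-\kappa v$. Then

$$\|\Delta z\|^2=(\Delta v)^2+(\Delta\tilde w)^2/\rho^2,$$

and $|w-\tilde w|\le M^{-1/2}$ at every feasible point.

*The first direction.* At the starting point $H$ is the identity. So, for any $\delta$, the primal direction minimizes

$$\tfrac12\|\Delta x\|_F^2+\tfrac12\delta\|\Delta z\|^2+(1-\sigma_1)\operatorname{tr}\Delta x+g^T\Delta z$$

subject to $A\Delta x+E\Delta z=0$. Parametrize this subspace by $\Delta v$, $\Delta w$, and either $\Delta X_{22}$ or $\Delta u_1,\dots,\Delta u_h$. The expression $\|\Delta x\|_F^2$ has no cross terms in these parameters. Hence $(\Delta v,\Delta w)$ minimizes

$$\tfrac12(M^2+M)(\Delta v)^2+\tfrac12a(\Delta w)^2+\tfrac12\delta\|\Delta z\|^2-\sigma_1(M-\sqrt M)\Delta v-\Delta w,$$

where $a=4$ for the semidefinite instance and $a=10$ for the linear one. Pairing the stationarity condition with the minimizer gives

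$$M^2(\Delta v)^2-M|\Delta v|\le\Delta w-a(\Delta w)^2\le1/16,$$

so $|\Delta v|\le2/M$. Stationarity in $\Delta w$ reads $(a+\delta/\rho^2)\Delta\tilde w=1-a\kappa\Delta v$. For large $M$ it follows that

$$0<\Delta\tilde w^1\le1/4+2/M,\qquad 0<\rho\|\Delta z^1\|\le1/2 .\tag{18}$$

In particular, the lemma holds for $k=1,2$.

*A bound for every trial direction.* We claim that, at an iterate with $|w|\le1/2$, every solution of (4) satisfies

$$\delta\|\Delta z\|^2\le3\|\Delta z\|+n^2\mu/\gamma .\tag{19}$$

Let $f(w)=\text{const}+\psi(w)-w$ be the least objective value for a given $w$. By (14) at $w$ and $w\pm1/2$, a subgradient of $\psi$ at $w$ has absolute value at most $2(3/4+\eta)\le2$. So $f$ has a subgradient at $w$ of absolute value at most $3$. Moreover, (3) with $z'=z$ gives $p(x,z)\le f(w)+n\mu$.

Let $\nu:=\|\Delta x\|_x$. If $\nu=0$, then $\Delta z=0$ and (19) is trivial. Otherwise $(x,z)+(\Delta x,\Delta z)/\nu$ is feasible, and so

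$$p(x,z)+\Delta p/\nu\ge f(w)-3\|\Delta z\|/\nu .$$

Thus $-\Delta p\le n\mu\nu+3\|\Delta z\|$. By (5) and (9),

$$\delta\|\Delta z\|^2\le3\|\Delta z\|+2n\mu\nu-\gamma\mu\nu^2 .$$

Maximizing over $\nu$ proves (19).

*The effect of the update rule.* Let $2\le k<J$, and assume inductively that $|w^i|\le5/16$ for $i\le k$. Put $B:=n^2/(\gamma\sqrt M)$. Consider a trial in an iteration $i$ with $2\le i\le k$, and write $\ell:=\tau_i/\delta$ and $d:=\|\Delta z\|$. Dividing (19) by $\tau_i$ gives

$$d^2/\ell\le d/64+B .\tag{20}$$

The first trial has $\ell=d^-$, the length of the latest accepted nonzero $\Delta z$. If a trial is rejected, then $d>\ell$, so (20) gives $d\le2B$, and the next trial has $\ell=2d\le4B$. The accepted trial therefore has $\ell\le\max\{d^-,4B\}$. By (20), its length satisfies

$$d\le\ell/64+\sqrt{B\ell}\le\ell/32+16B\le d^-/32+17B .$$

Consequently the $j$-th nonzero accepted length after $\|\Delta z^1\|$ is at most $32^{-j}\|\Delta z^1\|+18B$.

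Since $\mu_k\ge1/M$, (10) gives $\sum_{i\le k}\alpha_i\le1+100\ln M$. Using $|\Delta\tilde w|\le\rho\|\Delta z\|$ and (18), we conclude that

$$|w^{k+1}|\le\frac14+\frac1{62}+\frac2M+\frac1{\sqrt M}+18B(1+100\ln M).$$

As $n=O(\log M)$, the last three terms tend to zero. Hence $|w^{k+1}|\le5/16$ for large $M$, which completes the induction. ∎

### 5.2 Proof of Lemma 5.4

Let $A^*y+s=c$ with $s\succeq0$, and write $r=r_vt_1+r_wt_2$. Put $w_0:=(1+r_w)/2$, and let $\hat w(y)$ be the projection of $w_0$ onto $[-1,1]$. We claim that every feasible $(x,z)$ satisfies

$$(w-\hat w(y))^2\le\langle x,s\rangle+\eta .\tag{21}$$

Apply (3) to a feasible point $(x',z')$ with $v'=v$, $w'=\hat w(y)$ and the least possible $q$. By (14),

$$(w-w_0)^2-(w'-w_0)^2\le\langle x,s\rangle+\eta .$$

Since $w'$ is the projection of $w_0$, the left side is at least $(w-w')^2$. This proves (21).

*Proof of (16).* By (7), at least one of $\langle s^k,\Delta x^k\rangle$ and $\langle x^k,\Delta s^k\rangle$ is nonpositive. In the first case $\langle x^{k+1},s^k\rangle\le n\mu_k$. Then, by (21), both $w^k$ and $w^{k+1}$ are within $\sqrt{n\mu_k+\eta}$ of $\hat w(y^k)$. In the second case $\langle x^k,s^{k+1}\rangle\le n\mu_k$, and both are within that distance of $\hat w(y^{k+1})$. Hence

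$$|w^{k+1}-w^k|\le2\sqrt{n\mu_k+\eta}.$$

If $0<\phi_k<1$, extend the primal step by the factor $1/\phi_k$. This gives a feasible point with $0\preceq x'\preceq2x^k$, so $\langle x',s^k\rangle\le2n\mu_k$. By (21),

$$|w^{k+1}-w^k|/\phi_k\le\sqrt{2n\mu_k+\eta}+\sqrt{n\mu_k+\eta}.$$

If $\phi_k=0$, then $w$ does not move. In all cases $|w^{k+1}-w^k|\le3\phi_k\sqrt{n\mu_k+\eta}$. Since $3\sqrt\eta\le5/M$, (16) follows.

*Proof of (17).* Let $L_k:=\ln\det(x^ks^k)$. Centrality and the arithmetic-geometric mean inequality give

$$n\ln(\gamma\mu_k)\le L_k\le n\ln\mu_k .$$

For $t>-1$ we have $\ln(1+t)\le t-\min\{1,t^2\}/4$. Apply this to the eigenvalues of $\alpha_kx^{-1/2}\Delta x\,x^{-1/2}$ and $\alpha_ks^{-1/2}\Delta s\,s^{-1/2}$ at iteration $k$. With (8), this gives

$$L_{k+1}\le L_k+\alpha_kn/\gamma-\phi_k^2/4 .$$

Consider consecutive indices $k_1,\dots,k_2$ with $\mu_{k_1}\le2\mu_{k_2}$. Sum the last inequality over $k_1\le k<k_2$, and use (10) and $\phi_{k_2}\le1$. We obtain

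$$\sum_{k=k_1}^{k_2}\phi_k^2\le1+4\Big(\frac{100n\ln2}{\gamma}+n\ln\frac2\gamma\Big)\le\frac{300n}{\gamma}.$$

For $i=0,1,\dots$, group together the indices $k\ge J$ with $2^{-i-1}\mu_J<\mu_k\le2^{-i}\mu_J$. Group $i$ contributes at most $300n^22^{-i}\mu_J/\gamma$ to the left side of (17). Summing over $i$ completes the proof. ∎

## 6 The Implemented Tolerance

In their code, Anjos and Burer reset $\beta$ in every iteration to the least value for which the current point satisfies the residual condition of $\mathcal N$. This value is $\|r^k\|/\mu_k$. (The formula in their preprint has the ratio inverted, and we follow their verbal description.) The tolerance then becomes $\tau_k=\sigma\|r^k\|/2$, which can be much smaller than that of Algorithm AB. The next result covers this choice, and it allows varying centering parameters and unequal step-sizes.

**Theorem 6.1.** *Fix $\gamma\in(0,1)$ and $\zeta>0$. Let $T=I$, and let $M$ be sufficiently large in terms of $\gamma$ and $\zeta$. In every run with $\tau_k\ge\zeta\|r^k\|$ for all $k$, each iterate with $k\le M^{\gamma/1000}$ has $G_k\ge1/100$.*

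*Proof.* We first show that the residual stays large while the gap falls by a power of $M$. By (13), the first component of $r$ is

$$r_v=-Ms_1+\sqrt M\,s_2 .$$

By (4), a full dual step would produce the residual $-\delta\Delta z$. Substitute $s_i+\Delta s_i=(\sigma_k\mu-s_i\Delta x_i)/x_i$ for $i=1,2$ into the first component of this identity. The result is

$$\Big(\frac{M^2s_1}{x_1}+\frac{Ms_2}{x_2}+\delta\Big)\Delta v=\sigma_k\mu\Big(\frac M{x_1}-\frac{\sqrt M}{x_2}\Big).$$

Hence $\Delta x_1=M\Delta v\le\mu/s_1\le x_1/\gamma$. By (10) and centrality,

$$x_1^k\le\mu_k^{-100/\gamma},\qquad s_1^k\ge\gamma\mu_k^{101/\gamma}.$$

Put $\bar\mu:=M^{-\gamma/404}$, and suppose that $\mu_k\ge\bar\mu$. Then $x_1^k\le M^{1/4}$ and $s_1^k\ge\gamma M^{-1/4}$. By (13), $x_2^k\ge1-M^{-1/4}\ge1/2$, so $s_2^k\le2n$. For large $M$ we get

$$\tau_k\ge\zeta\big(\gamma M^{3/4}-2n\sqrt M\big)\ge\sqrt M\ge192 .$$

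Since $\mu_k\le1$, Lemma 5.3 applies.

From index $J$ on, (16) bounds each change in $w$ by $3\sqrt{n\bar\mu}+5/M\le4\sqrt n\,M^{-\gamma/808}$. Reaching $w>3/8$ therefore takes more than $M^{\gamma/808}/(64\sqrt n)$ iterations. For large $M$ this exceeds $M^{\gamma/1000}$, and (15) completes the proof. ∎

## 7 Conclusion and Future Research

The convergence theorem of Anjos and Burer can be strengthened in two ways. Under their assumptions the iterates stay bounded, and the number of iterations obeys the explicit bounds of Theorem 3.1. It cannot be strengthened to polynomiality. The $1/\varepsilon$ dependence is attained in fixed dimension, and the dependence on $\beta D$ is sharp up to the logarithmic factor.

Several questions remain. We have not determined the worst-case dependence on $n$. Our examples have either a large free column or a large optimal $z$, depending on $T$, and we do not know whether the algorithm can be exponential when the data, the solution and the parameters are all of moderate size. Finally, Mehrotra's corrector changes identity (7), on which Lemma 5.4 depends, so the predictor-corrector version of the method would need a different argument.

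## References

X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2(1):140–178, 2018.

M. F. Anjos and S. Burer. On handling free variables in interior-point methods for conic linear optimization. *SIAM J. Optim.*, 18(4):1310–1325, 2008. We refer to the preprint of March 2007.

E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648, 2025.

B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.*, 84:869–912, 2022.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2):193–205, 2001.

S. Cipolla and J. Gondzio. Proximal stabilized interior point methods for quadratic programming and low-frequency-updates preconditioning techniques. arXiv:2205.01775, 2022.

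J. Cornelis and W. Vanroose. Convergence analysis of a regularized inexact interior-point method for linear programming problems. arXiv:2105.01333, 2021.

M. P. Friedlander and D. Orban. A primal-dual regularized interior-point method for convex quadratic programs. *Math. Program. Comput.*, 4(1):71–107, 2012.

M. Kojima, N. Megiddo, and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Math. Program.*, 61:263–280, 1993.

C. Mészáros. On free variables in interior point methods. *Optim. Methods Softw.*, 9:121–139, 1998.

S. Mizuno and F. Jarre. Global and polynomial-time convergence of an infeasible-interior-point algorithm using inexact computation. *Math. Program.*, 84:105–122, 1999.

R. D. C. Monteiro and Y. Zhang. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Math. Program.*, 81:281–299, 1998.

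Yu. Nesterov and M. J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.*, 2:333–361, 2002.

S. Pougkakiotis and J. Gondzio. An interior point-proximal method of multipliers for positive semi-definite programming. arXiv:2010.14285, revised 2021.

M. J. Todd and Y. Ye. A centered projective algorithm for linear programming. *Math. Oper. Res.*, 15(3):508–529, 1990.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

Y. Zhang. On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. *SIAM J. Optim.*, 4(1):208–227, 1994.

Y. Zhang. On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. *SIAM J. Optim.*, 8(2):365–386, 1998.

G. Zhou and K.-C. Toh. Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming. *Math. Program.*, 99:261–282, 2004.
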